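\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CE}{\mathrm{CE}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\bv}{\mathbf{v}}

\title{\bf A Short Convergence Proof for Four Classes of\\ Variety-Seeking Jump Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a variety-seeking jump game, agents move to empty nodes of a graph in order to be adjacent to as many types other than their own as possible. Narayanan, Opatrny, Tummala and Voudouris proved that such a game is potential if it has two types, or one empty node, or maximum degree at most $2$, or two empty nodes on a $3$-regular graph. We give a short, self-contained proof of this theorem. The first case is immediate, and each of the other three follows in a few lines from one inequality that holds for all improving jumps. The same inequality extends the last case to every graph of maximum degree at most $3$. This degree bound is best possible: we exhibit an improving response cycle with three types and two empty nodes on an eight-node graph of maximum degree $4$, which disproves a conjecture of the same authors.
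\end{abstract}

\section{Introduction}
The segregation model of \citet{schelling1969,schelling1971} describes residents who judge a location by the types of the people living next to it, and who relocate when they are dissatisfied. If the residents act strategically, the model becomes a game on a graph, and a basic question is whether their moves must come to an end. The answer depends on what the residents want from a neighborhood.

\citet{NOTV25} studied this question for agents who want \emph{variety}: an agent counts the types, other than its own, that appear next to it, and may jump to any empty node where this count is higher. Such jumps can go on forever. The main theorem of their paper states that they cannot, that is, the game is \emph{potential}, whenever one of the following holds:
\begin{enumerate}
\item[(i)] there are two types;
\item[(ii)] there is one empty node;
\item[(iii)] the graph has maximum degree at most $2$;
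\item[(iv)] there are two empty nodes and the graph is $3$-regular.
\end{enumerate}
Their proof consists of four separate arguments. Part (i) is short. Part (ii) is an induction on the number of types around the empty node. Part (iii) examines the possible neighborhoods of the jumping agent. Part (iv), by far the longest, distinguishes four positions of the second empty node and divides each of them further.

\subsection{Our Contribution}
We prove all of (i)--(iv), with no induction and no enumeration of local configurations. The whole proof is Section~\ref{sec:proof}, and it relies only on the definitions.

We follow two quantities: the number of types seen by the empty nodes, summed over these nodes, and the number of monochromatic edges. Suppose that a red agent jumps. The first quantity depends on \emph{whether} the two ends of the jump have red neighbors. The second depends, with the opposite sign, on \emph{how many} red neighbors they have. In the sum of the two, the first red neighbor at each end therefore cancels (Lemma~\ref{lem:jump}). After this cancellation, part (iv) comes down to one observation: if the destination has two red neighbors, then so does the source.

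We also obtain two results that the proof of (i)--(iv) does not need. With two empty nodes, the game is potential on every graph of maximum degree at most $3$, regular or not (Theorem~\ref{thm:subcubic}). With two empty nodes and maximum degree $4$, it need not be potential (Theorem~\ref{thm:irc}). The latter refutes the conjecture of \citet[Section~5]{NOTV25} that two empty nodes suffice on all graphs. We do not revisit their equilibrium constructions for trees, cylinders and tori, or their bounds on the quality of equilibria.

\subsection{Related Work}
Strategic versions of Schelling's model with similarity-seeking agents were analyzed by \citet{chauhan2018}, \citet{echzell2019} and \citet{agarwal2021}. Jump games in which agents value other types were considered by \citet{friedrich2023} and \citet{NSV25}, with utilities that depend on fractions of neighbors. For the utility used here, \citet{li2025} showed that the game in which agents swap locations is potential on every graph. Lexicographic potentials are a standard tool in this area; see, for example, \citet{bilo2023}.

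The closest work is \citet{NOTV25}, and we know of no other proof of their theorem. All numbering and comparisons refer to its arXiv version. We take several ideas from it. The statistics $\CE$, $M$, $\TE$ and $B$ defined below all appear there, and our potential for (iv) is the lexicographic form of their function $2(\TE+M)+B$. Their Lemma~3.5 shows that the vacated node sees no more types than the destination did, and that $M$ drops in case of equality. This mechanism also underlies both their proof of (ii) and ours. They also observe, in proving (iii), that a jump from utility $0$ increases $\CE$.

What we add is a quantitative form of their comparison that can be added directly to the change in $M$. It needs no special treatment of jumps along an edge, and it accounts for all other empty nodes through a single parameter. This removes the case analysis from (iv) and lets the same calculation prove (ii) and (iii).

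\section{Preliminaries}
A game consists of $n\ge 2$ \emph{agents}, divided into $k\ge2$ \emph{types}, and a finite, simple, connected graph with more than $n$ nodes. An \emph{assignment} $\bv$ places the agents on distinct nodes, and the remaining nodes are \emph{empty}. The \emph{type-count} $\tau_x(\bv)$ of a node $x$ is the number of distinct types among the agents adjacent to $x$. The \emph{utility} of an agent is the number of distinct types, excluding its own, among the agents adjacent to it.

A \emph{jump} moves one agent to an empty node. It is \emph{improving} if that agent's utility is strictly larger in the resulting assignment. An assignment with no improving jump is an \emph{equilibrium}. An \emph{improving response cycle} (IRC) is a nonempty sequence of improving jumps that returns to its initial assignment.

A \emph{potential} is a real function of the assignment that strictly decreases with every improving jump, and a game that has one is called \emph{potential}. This is the sense in which \citet{NOTV25} use the term; up to sign, it is the generalized ordinal potential of \citet{monderer1996}. In a potential game, every sequence of improving jumps is finite, so there is an equilibrium and there is no IRC. We write potentials as tuples that decrease \emph{lexicographically}. Since there are finitely many assignments, the rank of such a tuple among its possible values is a real-valued potential.

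We use four statistics of an assignment:
\begin{itemize}
\item $\CE$, the number of \emph{colorful} edges, which join two agents of different types;
\item $M$, the number of \emph{monochromatic} edges, which join two agents of the same type;
\item $B$, the number of edges that join two empty nodes;
\item $\TE$, the sum of the type-counts of the empty nodes.
\end{itemize}
For a jump from $\bv$ to $\bv'$, we put $\Delta f=f(\bv')-f(\bv)$. We write $x^+=\max\{x,0\}$, and $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

\section{Existence of Equilibria}

\subsection{Improving Response Cycles}
We begin with two examples that mark the limits of the positive results. Part (a) below is Theorem~3.1 of \citet{NOTV25}, and our example for it is modeled on theirs. To our knowledge, part (b) is new.

\begin{theorem}\label{thm:irc}
There are games with three types that have an IRC and
\begin{enumerate}
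\item[(a)] three empty nodes, on a $3$-regular graph;
\item[(b)] two empty nodes, on an eight-node graph of maximum degree $4$.
\end{enumerate}
\end{theorem}

\begin{proof}
As there are finitely many assignments, it suffices to give an infinite sequence of improving jumps.

(a) Take two cycles $(x_j)_{j\in\mathbb Z_6}$ and $(y_j)_{j\in\mathbb Z_6}$, joined by the edges $x_jy_j$. Types are residues modulo $3$, and each $y_j$ holds an agent of type $j+1$ that never moves. Suppose that $x_j,x_{j+1},x_{j+2}$ hold types $j,j+1,j+2$ and the other three nodes are empty. The agent at $x_j$ sees only type $j+1$. By jumping to $x_{j+3}$, it sees types $j+1$ and $j+2$. This gives the same situation with $j+1$ in place of $j$.

(b) Take the cycle on $\mathbb Z_8$, and add the edges $\{j,j+2\}$ for even $j$ and $\{j,j+4\}$ for odd $j$. Consider the following assignments of red, blue and green agents, where a dot is an empty node.
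\[
\begin{array}{l|cccccccc}
\text{node} & 0&1&2&3&4&5&6&7\\ \hline
\text{initially} & \cdot&\cdot&\mathsf G&\mathsf R&\mathsf R&\mathsf B&\mathsf B&\mathsf G\\
\text{after one jump} & \cdot&\mathsf R&\mathsf G&\cdot&\mathsf R&\mathsf B&\mathsf B&\mathsf G\\
\text{after two jumps} & \mathsf G&\mathsf R&\cdot&\cdot&\mathsf R&\mathsf B&\mathsf B&\mathsf G
\end{array}
\]
First, a red agent jumps from node $3$ (adjacent to $2,4,7$) to node $1$ (adjacent to $0,2,5$). Then a green agent jumps from node $2$ (adjacent to $0,1,3,4$) to node $0$ (adjacent to $1,2,6,7$). Each raises its utility from $1$ to $2$. The last row is the image of the first under the automorphism $j\mapsto j+2$ and the renaming $\mathsf G\mapsto\mathsf R\mapsto\mathsf B\mapsto\mathsf G$. Hence the process can be repeated indefinitely.
\end{proof}

\subsection{The Four Potential Classes}\label{sec:proof}
From now on, fix an improving jump from a node $s$ to a node $d$, which turns $\bv$ into $\bv'$. Call the type of the jumping agent \emph{red}, and let $u<u'$ be its utilities before and after the jump. We look at each end of the jump at the time when it is empty. Let
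\begin{itemize}
\item $r_d$ be the number of red agents adjacent to $d$ in $\bv$;
\item $r_s$ be the number of red agents adjacent to $s$ in $\bv'$;
\item $a$ be the number of nodes that are empty in both assignments and adjacent to $d$ but not to $s$.
\end{itemize}
In $\bv$, node $d$ has $r_d$ red neighbors, at least $u'$ non-red neighbors and at least $a$ empty neighbors. So
\begin{equation}\label{eq:degree}
0\le u<u'\le \deg(d)-r_d-a .
\end{equation}

\begin{lemma}\label{lem:jump}
Every improving jump satisfies
\begin{equation}\label{eq:parts}
\Delta M=r_d-r_s \qquad\text{and}\qquad \Delta\TE\le a-1+[r_s>0]-[r_d>0],
\end{equation}
and therefore
\begin{equation}\label{eq:sum}
\Delta(\TE+M)\le a-1+(r_d-1)^+-(r_s-1)^+ .
\end{equation}
\end{lemma}

\begin{proof}
The jump creates a monochromatic edge for each other red agent adjacent to $d$, and destroys one for each other red agent adjacent to $s$. The jumping agent itself is counted in both $r_d$ and $r_s$ or in neither. Hence $\Delta M=r_d-r_s$.

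In $\TE$, the term $\tau_d(\bv)=u'+[r_d>0]$ is replaced by $\tau_s(\bv')=u+[r_s>0]$, where $u-u'\le-1$. Any other empty node can gain only the type red, and only if it is adjacent to $d$ but not to $s$. So the other terms increase by at most $a$ in total, which proves \eqref{eq:parts}. Adding its two parts and using $r-[r>0]=(r-1)^+$ gives \eqref{eq:sum}.
\end{proof}

The next four theorems are parts (i)--(iv), that is, Theorems~3.2, 3.3, 3.4 and~3.6 of \citet{NOTV25}.

\begin{theorem}\label{thm:twotypes}
If there are two types, then $-\CE$ is a potential.
\end{theorem}

\begin{proof}
In any game, an improving jump with $u=0$ destroys no colorful edge and creates at least one. With two types, $u<u'\le1$, so $u=0$.
\end{proof}

\begin{theorem}\label{thm:oneempty}
If there is one empty node, then $(\TE,\,M)$ is a potential.
\end{theorem}

\begin{proof}
Here $a=0$, so \eqref{eq:parts} gives $\Delta\TE\le0$. Equality requires $r_s>0$ and $r_d=0$, and then $\Delta M<0$.
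\end{proof}

\begin{theorem}\label{thm:degreetwo}
If the graph has maximum degree at most $2$, then $(\TE+M,\,-\CE)$ is a potential.
\end{theorem}

\begin{proof}
By \eqref{eq:degree}, $r_d+a\le1$, so \eqref{eq:sum} gives $\Delta(\TE+M)\le a-1\le0$. Equality requires $a=1$. Then $u=0$ by \eqref{eq:degree}, so $\CE$ increases.
\end{proof}

\begin{theorem}\label{thm:cubic}
If there are two empty nodes and the graph is $3$-regular, then $(\TE+M,\,B)$ is a potential.
\end{theorem}

\begin{proof}
If $r_d\ge2$, then \eqref{eq:degree} forces $r_d=2$ and $u=0$. In that event, the three neighbors of $s$ in $\bv'$ are red or empty, and at most one is empty, so $r_s\ge2$. Thus $(r_d-1)^+\le(r_s-1)^+$ always holds, and \eqref{eq:sum} gives $\Delta(\TE+M)\le a-1\le0$. Equality requires $a=1$. Then the other empty node is adjacent to $d$ but not to $s$, so $B$ drops from $1$ to $0$.
\end{proof}

This completes the proof of (i)--(iv).

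\subsection{Two Empty Nodes Without Regularity}
Regularity was used only to deduce $r_s\ge2$. When this deduction fails, the jump moves an empty position to a node of smaller degree. This suggests using $D$, the sum of the degrees of the empty nodes, to break ties.

\begin{theorem}\label{thm:subcubic}
If there are two empty nodes and the graph has maximum degree at most $3$, then $(\TE+M,\,D,\,B)$ is a potential.
\end{theorem}

\begin{proof}
We have $a\le1$, and $r_d+a\le2$ by \eqref{eq:degree}. Hence $a+(r_d-1)^+\le1$, and \eqref{eq:sum} gives $\Delta(\TE+M)\le0$. Suppose that equality holds. Then $r_s\le1$, and either $r_d=2$ or $a=1$. Note that $\Delta D=\deg(s)-\deg(d)$, and that $u=0$ implies $\deg(s)\le r_s+1\le2$.

If $r_d=2$, then \eqref{eq:degree} gives $\deg(d)=3$ and $u=0$, so $\Delta D<0$. If $a=1$, then $\Delta B=-1$, and it remains to show that $\Delta D\le0$. This is clear when $\deg(d)=3$. Otherwise, \eqref{eq:degree} gives $\deg(d)=2$ and $u=0$, so $\deg(s)\le2=\deg(d)$.
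\end{proof}

We can now say exactly which bounds on the three parameters guarantee convergence.

\begin{corollary}\label{cor:classification}
Let $\kappa\ge2$, $h\ge1$ and $\delta\ge2$ be integers. The games with at most $\kappa$ types, at most $h$ empty nodes and maximum degree at most $\delta$ are all potential if and only if $\kappa=2$, or $h=1$, or $\delta=2$, or $(h,\delta)=(2,3)$.
\end{corollary}

\begin{proof}
The conditions are sufficient by Theorems~\ref{thm:twotypes}, \ref{thm:oneempty}, \ref{thm:degreetwo} and~\ref{thm:subcubic}. If none of them holds, then $\kappa\ge3$, $h\ge2$ and $\delta\ge3$, and in addition $h\ge3$ or $\delta\ge4$. The class then contains one of the two games of Theorem~\ref{thm:irc}.
\end{proof}

\section{Conclusion and Open Problems}
One inequality about a single jump, together with a count of the neighbors of its destination, yields the three parts of the theorem of \citet{NOTV25} that allow any number of types. It also shows that, with two empty nodes, maximum degree $3$ is enough for convergence. Theorem~\ref{thm:irc} shows that maximum degree $4$ is not.

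An IRC does not rule out an equilibrium, so our results do not decide the other conjecture of \citet{NOTV25}, that every variety-seeking jump game has one. Games with two empty nodes are a natural first case. For these games, one may also ask whether, from every assignment, \emph{some} sequence of improving jumps reaches an equilibrium.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{agarwal2021}
A.~Agarwal, E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
Schelling games on graphs.
\emph{Artificial Intelligence}, 301:103576, 2021.

\bibitem[Bil\`o et~al.(2023)]{bilo2023}
D.~Bil\`o, V.~Bil\`o, M.~D\"oring, P.~Lenzner, L.~Molitor, and J.~Schmidt.
Schelling games with continuous types.
arXiv:2305.06819, 2023.

\bibitem[Chauhan et~al.(2018)]{chauhan2018}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
Schelling segregation with strategic agents.
arXiv:1806.08713, 2018.

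\bibitem[Echzell et~al.(2019)]{echzell2019}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl.
Convergence and hardness of strategic Schelling segregation.
arXiv:1907.07513, 2019.

\bibitem[Friedrich et~al.(2023)]{friedrich2023}
T.~Friedrich, P.~Lenzner, L.~Molitor, and L.~Seifert.
Single-peaked jump Schelling games.
arXiv:2302.12107, 2023.

\bibitem[Li et~al.(2025)]{li2025}
Y.~Li, L.~Narayanan, J.~Opatrny, and Y.~T. Xu.
Diversity-seeking swap games in networks.
In \emph{Proceedings of AAMAS}, 2025.

\bibitem[Monderer and Shapley(1996)]{monderer1996}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem[Narayanan et~al.(2025a)]{NOTV25}
L.~Narayanan, J.~Opatrny, S.~Tummala, and A.~A. Voudouris.
Variety-seeking jump games on graphs.
arXiv:2505.10005, 2025.
Conference version in \emph{Proceedings of IJCAI}, pages 4005--4013, 2025; journal version in the \emph{Journal of Artificial Intelligence Research}.

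\bibitem[Narayanan et~al.(2025b)]{NSV25}
L.~Narayanan, Y.~Sabbagh, and A.~A. Voudouris.
Diversity-seeking jump games in networks.
\emph{Autonomous Agents and Multi-Agent Systems}, 39:32, 2025.

\bibitem[Schelling(1969)]{schelling1969}
T.~C. Schelling.
Models of segregation.
\emph{American Economic Review}, 59(2):488--493, 1969.

\bibitem[Schelling(1971)]{schelling1971}
T.~C. Schelling.
Dynamic models of segregation.
\emph{Journal of Mathematical Sociology}, 1(2):143--186, 1971.

\end{thebibliography}

\end{document}
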